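# Testing membership in a linear matroid polytope in nearly matrix multiplication time plus one maximum flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a matroid be given by a $d\times n$ matrix of rank $d$ over a field. We give a Las Vegas algorithm that tests whether a non-negative real vector lies in its polytope, and finds a most violated rank inequality. It uses $\tilde O(nd^{\omega-1})$ expected arithmetic operations and one maximum flow computation in a bipartite network. The best earlier bound known to us is $\tilde O(n^2d^{\omega-1}+n^3)$. The algorithm reads the vector one binary digit at a time, and at each digit replaces the matroid by a minor of its union with itself. The same method samples independent sets with prescribed marginals. It also finds feasible submodular flows in nearly matrix multiplication time when the data are integers and the submodular function is a non-negative combination of linear rank functions plus a modular function.

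## 1 Introduction

Augmenting path and push-relabel algorithms for matroids maintain a list of bases and repair it one exchange at a time. For a matroid given by a matrix, algebraic algorithms replace the exchanges by elimination on a random matrix. In this way Harvey [11] solved linear matroid intersection in the time needed to compute a rank. To our knowledge, such algorithms have handled a capacity only by making that many parallel copies. This makes them slow for membership in a matroid polytope and for submodular flows, the capacitated problems for which Frank and Miklós [8] gave push-relabel algorithms.

Our goal is to remove this obstacle. Write $P(r)$ for the convex hull of the characteristic vectors of the independent sets of a matroid $M=(S,r)$.

**Theorem 1.1.** *Let $M$ be given by a $d\times n$ matrix of rank $d\ge1$ over a field, and let $g:S\to\mathbf R_+$. A Las Vegas algorithm finds a vector $x\in P(r)$ with $x\le g$ maximizing $x(S)$, and the largest set $Z$ maximizing $g(Z)-r(Z)$. It uses $\tilde O(nd^{\omega-1})$ expected operations and one maximum flow computation in a bipartite network with classes of sizes $d$ and $n-d$.*

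*If $g\in P(r)$, then a random independent set $I$ with $\Pr[e\in I]=g(e)$ for every $e\in S$ can be generated with $\tilde O(nd^{\omega-1})$ further expected operations.*

The flow takes $O(nd^2)$ operations for real $g$ [10], and $(nd)^{1+o(1)}\log^{O(1)}U$ if $g$ has common denominator $U$ [1]. For $d=\Theta(n)$ and polynomially bounded denominators, the exponent of the problem thus drops from $\omega+1$ to $\omega$. Testing a matrix for non-singularity and finding a minimum cut in a bipartite network are both special cases of the problem. Earlier work is reviewed in Section 5.

A **labelled matrix** is a matrix each of whose columns carries a label from the ground-set. Its **rank function** assigns to $X$ the rank of the columns with label in $X$.

**Theorem 1.2.** *Let $D=(V,E)$ be a digraph with finite integer bounds $f\le g$ on its edges. Let $b=\sum_i\alpha_i\rho_i-a_0$ with $b(V)=0$. Here the $\rho_i$ are rank functions of given labelled matrices over one field, each with no more rows than columns, the $\alpha_i$ are non-negative integers, and $a_0$ is an integer modular function. Let $N$ be $|V|+|E|$ plus the total number of columns, and let $U\ge2$ bound the absolute values of the given integers.*

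*A Las Vegas algorithm finds an integer feasible submodular flow, or a most violating set if there is no feasible flow, with $N^\omega\log^{O(1)}(NU)$ expected operations.*

The idea is as follows. Write $g=(c+g')/2$, where $c$ consists of the leading binary digits of $g$. Then $g\in P(r)$ if and only if $c+g'\in P(2r)$. The function $2r$ is again linear, and we can subtract $c$ by contracting random vectors. What remains is a problem of the same kind for $g'$. We show that this step is exact, so no digit has to be reconsidered. A representation by polynomials keeps the number of rows at $d$.

Random representations of matroid unions are well known [2, 17, 19], and so is bit scaling for network flows [9]. What is new here is their combination, which needs no augmentations.

Throughout, $\omega\ge2$ is such that two matrices of order $m$ can be multiplied with $O(m^\omega)$ operations. Ranks, bases and minors of a represented matroid then cost $\tilde O(nd^{\omega-1})$ [12]. We count field operations and arithmetic operations and comparisons on numbers, not bit operations. We assume that random elements of a sufficiently large finite subset of the field $\mathbf F$ can be drawn. A finite field that is too small is replaced by an extension, which changes no rank function. The sampler of Theorem 1.1 also draws one uniform real number.

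The notation $\tilde O$ hides polynomials in the logarithms of the dimensions and, where it occurs, in the number $L$ of binary digits. For a vector $g$, we write $g(X)=\sum_{v\in X}g(v)$.

## 2 Doubling

Let $|S|=n$ and $L\ge1$. For $j=0,\dots,L$, let $A_j$ be a labelled matrix with $d_j\ge0$ rows and rank function $\rho_j$, and let $c_j:S\to\mathbf Z_+$. Starting from $b_{-1}=w_{-1}=0$, put
$$b_j:=2b_{j-1}+\rho_j,\qquad w_j:=2w_{j-1}+c_j,$$
$$\mu_j(X):=\min\{b_j(Z)+w_j(S-Z):X\subseteq Z\subseteq S\}.$$
We assume that
$$c_j(v)\ge\rho_j(v)\quad\text{whenever } w_{j-1}(v)>0. \tag{1}$$
We want $\mu:=\mu_L(\emptyset)$ and the largest set $Z^*$ attaining it. This set is unique by submodularity.

Define vector spaces by $G_{-1}:=0$ and
$$G_j:=G_{j-1}\oplus G_{j-1}\oplus\mathbf F^{d_j}.$$
Let $G_j(X)$ be the direct sum of two copies of $G_{j-1}(X)$ and the span of the columns of $A_j$ with label in $X$. Then $\dim G_j(X)=b_j(X)$. These spaces are exponentially large and will never be stored.

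Each element $v$ owns $c_j(v)$ **tokens** of level $j$ for $0\le j\le L$, and one **test token** of level $L+1$. A token $z$ of $v$ has its own **parameters**: a scalar $\tau_z$, and one coefficient for every column labelled $v$ in every $A_j$. Let $y_{z,j}\in\mathbf F^{d_j}$ be the resulting combination of columns of $A_j$. Put
$$\tau_{z,j}:=\tau_z^{\,2^{L-j}},\qquad z_j:=(z_{j-1},\ \tau_{z,j}z_{j-1},\ y_{z,j})\in G_j(v),$$
where $z_{-1}=0$. Finally, let $W_{-1}:=0$ and
$$W_j:=(W_{j-1}\oplus W_{j-1}\oplus0)+\operatorname{span}\{z_j:z\text{ has level }j\}.$$

We need the following form of Rado's theorem, which is essentially due to Lovász [17].

**Lemma 2.1.** *Let $W$ be a subspace of a finite-dimensional space over a field. Let $p_1,\dots,p_s$ be vector-valued polynomials in pairwise disjoint sets of indeterminates, and let $V_i$ be the span of the coefficients of $p_i$. Over the field of rational functions,*
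$$\dim(W+\operatorname{span}\{p_1,\dots,p_s\})=\min_{I\subseteq\{1,\dots,s\}}\Big\{\dim\Big(W+\sum_{i\in I}V_i\Big)+s-|I|\Big\}.$$

**Proof.** The inequality $\le$ is clear. Let the minimum be $\dim W+\ell$. By Rado's theorem on independent partial transversals (see [21]), we can pick one coefficient from each of some $\ell$ polynomials so that the picked vectors are independent modulo $W$. Together with a basis of $W$, they form a matrix with a non-zero maximal minor. Replace each picked vector by its polynomial. In the new minor, the coefficient of the product of the picked monomials is the old minor. Hence the new minor is non-zero. •

**Theorem 2.2.** *For every $j$, every $X\subseteq S$ and all values of the parameters,*
$$\dim(W_j+G_j(X))\le\mu_j(X). \tag{2}$$
*Equality holds when the parameters are independent indeterminates.*

**Proof.** The space $W_j$ has a spanning family consisting of $w_j(v)$ vectors of $G_j(v)$ for each $v$. Thus the left side is at most $b_j(Z)+w_j(S-Z)$ for every $Z\supseteq X$, which is (2).

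We prove equality by induction, the case $j=-1$ being trivial. Consider a token $z$ of $v$. The space $G_j$ contains one copy of $\mathbf F^{d_i}$ for each $(\epsilon_{i+1},\dots,\epsilon_j)\in\{0,1\}^{j-i}$. The component of $z_j$ in this copy is
$$\tau_z^{\sum_h\epsilon_h2^{L-h}}\,y_{z,i}.$$
Distinct pairs formed by a copy and a column therefore give distinct monomials. So the coefficients of $z_j$, as a polynomial in the parameters of $z$, span $G_j(v)$.

The space $W_{j-1}$ does not depend on the parameters of the tokens of level $j$. Apply Lemma 2.1 to these tokens, with $W=(W_{j-1}\oplus W_{j-1}\oplus0)+G_j(X)$. The minimum is attained by the set of all level-$j$ tokens of some $Y\supseteq X$. By induction we obtain
$$\dim(W_j+G_j(X))=\min_{Y\supseteq X}\{2\mu_{j-1}(Y)+\rho_j(Y)+c_j(S-Y)\}. \tag{3}$$

Fix $Y$, and let $Z\supseteq Y$ be a minimal set attaining $\mu_{j-1}(Y)$. Since $b_{j-1}$ is non-decreasing, $w_{j-1}$ is positive on $Z-Y$. By (1), $\rho_j(Z)\le\rho_j(Y)+c_j(Z-Y)$. Hence the expression in (3) is at least
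$$2b_{j-1}(Z)+2w_{j-1}(S-Z)+\rho_j(Z)+c_j(S-Z)\ \ge\ \mu_j(X).\quad\bullet$$

Let $R:=\sum_jd_j$, and let $\sigma$ be the number of tokens. For given parameter values, let $Z$ consist of the elements whose test token satisfies $z_L\in W_L$. Call the values **good** if the numbers $\tau_{z,0}$ are distinct and
$$\dim W_L=b_L(Z)+w_L(S-Z). \tag{4}$$

**Lemma 2.3.** *For good values, $\dim W_L=\mu$ and $Z=Z^*$. Values drawn independently and uniformly from a set of at least $2\cdot4^L((n+1)R+\sigma^2)$ field elements are good with probability at least $1/2$.*

**Proof.** By (2), $\dim W_L\le\mu$. So (4) implies that $\dim W_L=\mu$ and that $Z$ is a minimizer. Moreover, whenever $\dim W_L=\mu$, inequality (2) for $X=Z^*$ gives $G_L(Z^*)\subseteq W_L$, and hence $Z^*\subseteq Z$. This proves the first statement.

For indeterminate parameters, $\dim W_L=\mu$. If $v\notin Z^*$, then $\mu_L(\{v\})>\mu$. By Theorem 2.2 and Lemma 2.1, the test token of $v$ then raises the dimension to $\mu+1$. These facts are witnessed by at most $n+1$ non-zero minors. Each has order at most $2^LR$ and entries of degree at most $2^L$. If none of them vanishes at the chosen values, then $\dim W_L=\mu$ and $Z=Z^*$.

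Distinctness is expressed by fewer than $\sigma^2$ polynomials of degree $2^L$. The probability bound now follows from the lemma of Schwartz [22]. •

## 3 Computing in the quotient spaces

### 3.1 Probes

For $k\in\mathbf Z^m$, let $\Pi(k)$ be the space of row vectors $p\in\mathbf F[t]^m$ with $\deg p_i<k_i$ for every $i$. Coordinates with $k_i\le0$ are always deleted, so $\dim\Pi(k)=\sum_ik_i$. We call $m$ the **width**.

A **probe** is a pair $(\tau,u)$ consisting of a **point** $\tau\in\mathbf F$ and a column $u\in\mathbf F^m$. It stands for the linear functional $p\mapsto p(\tau)u$ on $\Pi(k)$. This functional is zero exactly when $u=0$.

We use the following result on interpolation bases in shifted Popov form.

**Theorem 3.1** (Jeannerod, Neiger, Schost and Villard [14]). *Let $s\in\mathbf Z^m$, and let at most $\ell$ probes be given, where $\ell\ge m$. With $\tilde O(\ell m^{\omega-1})$ operations one can compute a matrix $Q\in\mathbf F[t]^{m\times m}$ whose rows form a basis of the module of all polynomial row vectors annihilated by the probes. With $\delta_i:=\deg Q_{ii}$, it has the following properties.*

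**(P1)** *$\deg Q_{hi}<\delta_i$ for $h\ne i$, and $\sum_i\delta_i\le\ell$.*

**(P2)** *$\max_i(\deg(qQ)_i+s_i)=\max_i(\deg q_i+\delta_i+s_i)$ for every polynomial row vector $q$.*

**Lemma 3.2.** *Consider at most $\ell$ probes on a space $\Pi(k)$ of width $m\le\ell$, where only a bounded number of probes share any point. Each of the following takes $\tilde O(\ell m^{\omega-1})$ operations, keeps the points, and does not increase the width.*

**(Contraction)** *Given a subset $C$ of the probes, represent the restrictions of all the probes to the common kernel of $C$ as probes on a space $\Pi(k')$ isomorphic to that kernel.*

**(Shrinking)** *Represent the probes, with the same linear relations, on a space of width at most their number.*

**Proof.** Compute $Q$ for $C$ with $s=-k$. By (P2), the map $q\mapsto qQ$ is an isomorphism from $\Pi(k-\delta)$ onto the common kernel of $C$ in $\Pi(k)$. It turns $(\tau,u)$ into $(\tau,Q(\tau)u)$.

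To compute these columns, let $h:=\lceil\ell/m\rceil$ and cut each column of $Q$ into pieces of degree less than $h$. By (P1), this gives a matrix $\bar Q$ with at most $2m$ columns. We have $Q(\tau)u=\bar Q(\tau)\bar u$, where $\bar u$ lists the appropriate numbers $\tau^{ah}u_i$.

Divide the probes into $O(m)$ groups, each with at most $h$ members and with distinct points. Interpolate the columns $\bar u$ of each group by one polynomial column of degree less than $h$. Multiply $\bar Q$ by the matrix of these columns, and evaluate each resulting column at the points of its group. With fast polynomial arithmetic the total cost is $\tilde O(hm^\omega)$.

For shrinking, compute $Q$ for all the probes, and put $k''_i:=\min\{k_i,\delta_i\}$. If $q\ne0$ and $q_i$ has largest degree, then (P1) gives $\deg(qQ)_i\ge\delta_i$. So $\Pi(k'')$ meets the common kernel only in $0$. The dimensions of these two spaces add up to $\dim\Pi(k)$. Hence restriction to $\Pi(k'')$ preserves the linear relations, and $\dim\Pi(k'')$ is the rank of the probes. •

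The recursion in the next proof is in the spirit of [11].

**Lemma 3.3** (Selection). *Let $p_1,\dots,p_\ell$ be probes with distinct points on a space of width $m$. For each $i$, let $O_i$ be a set of boundedly many probes with the same point as $p_i$, whose span contains $p_i$. With $\tilde O((\ell+m)m^{\omega-1})$ operations one can select at most one member of each $O_i$ so that the selected probes are independent and their number is the rank of $\{p_1,\dots,p_\ell\}$.*

**Proof.** For $\ell=1$, select a non-zero member of $O_1$ if $p_1\ne0$, and nothing otherwise.

For $\ell>1$, divide the $p_i$ into halves $T_1$ and $T_2$. Contract $T_2$ and solve the problem for $T_1$. This gives a set $I_1$ that is independent modulo $T_2$ and has size $\operatorname{rank}(T_1\cup T_2)-\operatorname{rank}T_2$. Now contract $I_1$ instead, and solve the problem for $T_2$. This contraction does not lower the rank of $T_2$, so the two selections together have the required size.

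Shrink the space before each recursive call. A subproblem of size $\ell'$ then has width $O(\min\{m,\ell'\})$. Each of the $O(\log\ell)$ layers of the recursion therefore meets the time bound. •

### 3.2 The forward pass

For use in Section 6, give each column of each $A_j$ one of three **types**. For a type $\kappa$, define $y^\kappa_{z,j}$ and $z^\kappa_j$ like $y_{z,j}$ and $z_j$, but using only columns of type $\kappa$. Then $z_j=\sum_\kappa z_j^\kappa$.

**Theorem 3.4.** *Suppose the vectors $y^\kappa_{z,j}$ are given and the $\tau_{z,0}$ are distinct. Then $\dim W_L$ and $Z$ can be computed with $\tilde O((\sigma+R)R^{\omega-1})$ operations.*

**Proof.** After stage $j$, we have a space $\Pi(k)$ of width at most $d_0+\dots+d_j$ whose dual is identified with $G_j/W_j$. For each token $z$ of level above $j$, we have probes with point $\tau_{z,j}$ that represent the classes of the vectors $z_j^\kappa$.

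To perform stage $j$, write $p(t)=p_0(t^2)+tp_1(t^2)$. This identifies $\Pi(2k)$ with $\Pi(k)\oplus\Pi(k)$, and
$$p(\tau)u=p_0(\tau^2)u+\tau\,p_1(\tau^2)u.$$
Recall that $\tau_{z,j}^2=\tau_{z,j-1}$. So we double $k$, append $d_j$ coordinates with degree bound $1$, and replace each probe $(\tau_{z,j-1},u)$ by $(\tau_{z,j},(u,y^\kappa_{z,j}))$. The new probes represent the classes of the $z_j^\kappa$ in
$$H_j:=(G_{j-1}/W_{j-1})\oplus(G_{j-1}/W_{j-1})\oplus\mathbf F^{d_j}.$$
For each token of level $j$, add up its three probes, and contract these sums by Lemma 3.2. This restores the invariant.

At the end, $\dim W_L=\dim G_L-\dim\Pi(k)$, and $Z$ is read off from the probes of the test tokens. •

We repeat this **forward pass** with fresh random parameters until they are good. By Lemma 2.3, at most two trials are needed in expectation. Checking (4) takes one evaluation of $b_L$.

### 3.3 The backward pass

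Fix good parameters, and keep the probes from all stages. Consider the complete binary tree whose root has level $L$ and whose leaves have level $0$. At each node of level $j$ we create a **copy** of every token of level $j$. Thus $v$ owns $w_L(v)$ copies.

A node of level $j$ receives from its parent a set $J$ of copies of distinct tokens of higher levels. Each has been assigned a type $\kappa$, and their vectors $z_j^\kappa$ are independent modulo $W_j$. The root receives $J=\emptyset$.

In $H_j$, take these vectors together with the vectors $z_j$ of the copies created at the node. Their rank is $|J|+n_j$, where $n_j:=\dim W_j-2\dim W_{j-1}$. Each of them is a linear combination of its **parts**
$$(z^\kappa_{j-1},0,0),\qquad(0,z^\kappa_{j-1},0),\qquad(0,0,y^\kappa_{z,j}).$$
Here $\kappa$ is the assigned type for a member of $J$, and ranges over all types for a new copy.

Apply Lemma 3.3 to select $|J|+n_j$ independent parts. A copy with no selected part is discarded. Every other copy takes the type of its selected part. According to the form of that part, it moves to the left child, moves to the right child, or **settles** at the node. Each child receives a set that is independent modulo $W_{j-1}$, as required. At a leaf, only parts of the third form can be non-zero.

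**Lemma 3.5.** *Exactly $\mu$ copies settle. The vectors $y^\kappa_{z,j}$ of the copies settled at any one node are independent. All the decisions on a given path from the root to a leaf can be computed with $\tilde O((\sigma+R)R^{\omega-1})$ operations.*

**Proof.** A node of level $j$ settles or passes on exactly $n_j$ more copies than it receives. So the number of settled copies is
$$\sum_j2^{L-j}n_j=\dim W_L=\mu.$$
The second statement holds because the selected parts are independent.

The decision at a node depends only on the decisions at its ancestors. It is one deterministic application of Lemma 3.3 to the stored probes, on a direct sum of width at most $2R$. •

## 4 Matroid partition with exponentially many classes

Let $M=(S,r)$ be given by a $d\times n$ matrix of rank $d$. For $g:S\to\mathbf R_+$, put
$$\varphi_g(X):=r(X)+g(S-X).$$
Let $\mu(g)$ be the minimum of $\varphi_g$, and let $Z(g)$ be its largest minimizer.

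Edmonds [5] proved that every maximal vector $x\in P(r)$ with $x\le g$ has $x(S)=\mu(g)$. We call such an $x$ **optimal** for $g$. We use the following standard facts.

**(F1)** Replacing $g$ by $\min\{g,1\}$ changes neither $\mu(g)$ nor $Z(g)$.

**(F2)** If $h\le g$, then $Z(h)\subseteq Z(g)$ and $0\le\mu(g)-\mu(h)\le g(S)-h(S)$.

**(F3)** If $x$ is optimal for $g$, then $Z(g)$ is the largest set $Z$ with $x(Z)=r(Z)$.

Call $h:S\to\mathbf R_+$ **$L$-dyadic** if $2^Lh$ is integral. Computing $\mu(h)$ is then the matroid partition problem for $2^L$ copies of $M$ with capacities $2^Lh$.

**Theorem 4.1.** *Let $h$ be $L$-dyadic. With $\tilde O(nd^{\omega-1})$ expected operations one can compute $\mu(h)$ and $Z(h)$, and generate a random independent set $I$ such that*
$$\Pr[e\in I]\le h(e)\ \text{ for all }e\in S,\qquad \mathbf E|I|=\mu(h). \tag{5}$$

**Proof.** By (F1), assume $h\le1$. Write $h=\sum_{j=0}^L2^{-j}c_j$ with $c_j\in\{0,1\}^S$. Let $A_0$ be the given matrix, and let $d_j=0$ for $j\ge1$. Then (1) holds, and
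$$b_L=2^Lr,\qquad w_L=2^Lh,\qquad R=d,\qquad\sigma\le n(L+2).$$
The forward pass gives $\mu=2^L\mu(h)$ and $Z(h)$.

In the backward pass, copies can settle only at leaves. Choose one of the $2^L$ leaves uniformly, and let $I$ be the set of owners of the copies settled there. By Lemma 3.5, these owners are distinct, $I$ is independent, and $\mathbf E|I|=\mu/2^L$. An element $e$ owns $2^Lh(e)$ copies, which gives the first part of (5). •

In particular, rounding $g$ down lets us estimate $\mu(g)$ within any error $n^{-O(1)}$, with $\tilde O(nd^{\omega-1})$ expected operations.

**Lemma 4.2.** *Let $h$ be $L$-dyadic, and put $Z_i:=Z(i2^{-L}h)$ for $0\le i\le2^L$. With $\tilde O(nd^{\omega-1})$ expected operations one can find, for every $e$, the first index $i$, if any, with $e\in Z_i$.*

**Proof.** Compute the first and the last set, and then bisect. Suppose $Z_i\ne Z_k$ are known, and $j$ is the midpoint of $i$ and $k$. By (F2), $Z_j-Z_i$ is the largest minimizer for the vector $j2^{-L}h$ in the minor $(M|Z_k)/Z_i$. Find it by Theorem 4.1, and form the two smaller minors by elimination. The recursion has depth $L$, and the minors in one layer have disjoint ground-sets. •

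**Lemma 4.3.** *Let $g:S\to[0,1]$ and $\delta=2n2^{-L}$. With $\tilde O(nd^{\omega-1})$ expected operations one can find $x_0\in P(r)$ with $x_0\le g$ and $x_0(S)\ge\mu(g)-\delta$.*

**Proof.** Round $g$ down to an $L$-dyadic vector $h$, and apply Lemma 4.2. Put $K:=2^L$, $Z_{K+1}:=S$ and $D_i:=Z_i-Z_{i-1}$. Let $x_0$ be zero on the set $Z_0$ of loops, and let $x_0=\frac{i-1}Kh$ on $D_i$ for $1\le i\le K+1$.

By submodularity, and because $Z_{i-1}$ is a minimizer, every $X$ satisfies
$$r(X)\ge\sum_i\big[r((X\cap D_i)\cup Z_{i-1})-r(Z_{i-1})\big]\ge x_0(X).$$
So $x_0\in P(r)$. For $i\le K$, the set $Z_i$ is a minimizer, and therefore $r(Z_i)-r(Z_{i-1})\le\frac iKh(D_i)$. Hence
$$\mu(h)=r(Z_K)+h(D_{K+1})\le x_0(S)+n/K.$$
Finally, $\mu(g)\le\mu(h)+n/K$ by (F2). •

**Remark.** Let $p$ be a positive integer weight function bounded by $U$. The sets $Z(\lambda p)$, $\lambda\ge0$, form the chain defining the principal partition of $(M,p)$. They change only at fractions in $[0,1]$ with denominator at most $nU$. So Lemma 4.2, with $h=p$ and $2^L\ge(nU)^2$, finds all of them. This gives the principal partition, and with it the exact strength and fractional arboricity, with $nd^{\omega-1}\log^{O(1)}(nU)$ expected operations.

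## 5 Testing membership in a matroid polytope

Cunningham [3] gave a combinatorial strongly polynomial algorithm for this problem. Narayanan [18] obtained a bound of $O(n^3d^2)$ in the oracle model, and Frank and Miklós [8] gave an $O(n^5)$ push-relabel algorithm. Quanrud [20] developed their method into fast approximation algorithms, and into exact algorithms whose time grows with the common denominator of $g$.

The best exact bounds that we know for matrices come from cutting planes. They are due to Lee, Sidford and Wong [16] in the weakly polynomial case, and to Ene and Nguyen [6] in the strongly polynomial case. These algorithms compute $\tilde O(n)$ greedy bases. Even if each basis is charged as a single elimination, the bound is $\tilde O(n^2d^{\omega-1}+n^3)$.

Over the reals there are also scaling methods. The one in [4] has a bound of $\tilde O(n^3)$ on the number of iterations. The one in [13] runs in almost matrix multiplication time, but it is approximate and depends on a condition number.

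Narayanan [18] already showed that a real instance can be finished from rounded instances with polynomial denominators. To stay within our time bound, we finish from a single random basis. This parallels Karger's use of a random tree from a packing [15].

### 5.1 Guides

Say that a basis $B$ **spans** $X$ if $|B\cap X|=r(X)$. Equivalently, $X$ contains the fundamental circuit $C(B,s)$ of every $s\in X-B$.

Put $\varepsilon:=1/(8n^3)$. A basis is a **guide** for $g$ if it spans every $X$ with $\varphi_g(X)<\mu(g)+\varepsilon$.

**Lemma 5.1.** *A guide for $g:S\to[0,1]$ can be found with $\tilde O(nd^{\omega-1})$ expected operations.*

**Proof.** Put $\eta:=1/(4n^2)$ and $\lambda:=\eta/n=2\varepsilon$. Round $g$ down to an $L$-dyadic vector $h$, where $L=O(\log n)$ and $n2^{-L}\le\eta$. Generate $I$ by Theorem 4.1 and extend it to a basis $B$. By (5) and (F2),
$$\mathbf E\big[r(X)-|B\cap X|\big]\le r(X)-\mu(h)+h(S-X)\le\varphi_g(X)-\mu(g)+\eta.$$
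Let $\mathcal F:=\{X:\varphi_g(X)\le\mu(g)+\eta\}$. The random variable on the left is a non-negative integer. So a fixed member of $\mathcal F$ fails to be spanned with probability at most $2\eta$.

For each ordered pair $(s,t)$, fix a member $X_{st}$ of $\mathcal F$ containing $s$ but not $t$, if there is one. With probability at least $1/2$, $B$ spans all the sets $X_{st}$. In that case it spans every $X\in\mathcal F$. Otherwise there would be $s\in X-B$ and $t\in C(B,s)-X$, and then $B$ would not span $X_{st}$.

It remains to recognize success. Define
$$\nu:=\min_X\big\{\varphi_g(X)-\lambda\big(r(X)-|B\cap X|\big)\big\}.$$
If $B$ spans all of $\mathcal F$, then $\nu=\mu(g)$, since $\lambda n=\eta$. On the other hand, if $\nu\ge\mu(g)-\lambda/2$, then every set not spanned by $B$ has
$$\varphi_g(X)\ge\nu+\lambda\ge\mu(g)+\varepsilon,$$
and so $B$ is a guide.

Write $(g-\lambda\chi_B)/(1-\lambda)=g^+-g^-$, where $g^+$ and $g^-$ are non-negative with disjoint supports. The function defining $\nu$ equals
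$$\lambda d+(1-\lambda)\big[r(X)+(g^+-g^-)(S-X)\big].$$
It has a minimizer avoiding the support of $g^-$. Therefore
$$\nu=\lambda d+(1-\lambda)\big(\mu(g^+)-g^-(S)\big).$$
By Theorem 4.1, we can thus estimate both $\nu$ and $\mu(g)$ within $\lambda/8$. Accept $B$ if the estimates differ by at most $\lambda/4$, and otherwise repeat. An accepted basis is a guide, and each trial is accepted with probability at least $1/2$. •

### 5.2 The algorithm

For a basis $B$ and a vector $g:S\to[0,1]$, the **fundamental network** has the following edges:

- an edge of capacity $g(s)$ from the source to each $s\in S-B$;
- an edge of infinite capacity from $s$ to each $t\in C(B,s)-s$;
- an edge of capacity $1-g(t)$ from each $t\in B$ to the sink.

Its finite cuts correspond to the sets $X$ spanned by $B$. The capacity of such a cut is $\varphi_g(X)-g(B)$.

Given a feasible flow, define $x(t):=g(t)$ for $t\in B$, and let $x(s)$ be the flow through $s$ for $s\notin B$. If $B$ spans $X$, then all the flow through $X-B$ enters $X\cap B$. Hence
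$$x(X)\le|B\cap X|=r(X)\quad\text{whenever $B$ spans $X$.} \tag{6}$$

**Proof of Theorem 1.1.** By (F1), assume $g\le1$. The algorithm has three steps.

**Step 1.** Put $\delta:=\varepsilon/n$. By Lemma 4.3, find $x_0\in P(r)$ with $x_0\le g$ and $x_0(S)\ge\mu(g)-\delta$. Let $g_1(e):=\min\{g(e),x_0(e)+\delta\}$.

**Step 2.** Find a guide $B$ for $g_1$.

**Step 3.** Compute a maximum flow in the fundamental network of $B$ and $g_1$. Return its vector $x$ and the largest set $Z$ defining a minimum cut.

All the dyadic vectors used have $O(\log n)$ digits, so the running time is as stated.

The vector $x_0$ can be increased to an optimal vector for $g$, and the total increase is at most $\delta$. That vector is therefore also optimal for $g_1$. So $\mu(g_1)=\mu(g)$, and $Z(g_1)=Z(g)$ by (F3). Moreover,
$$g_1(S)\le x_0(S)+n\delta\le\mu(g)+\varepsilon.$$

The guide spans every minimizer of $\varphi_{g_1}$. Hence $Z=Z(g)$, the flow has value $\mu(g)-g_1(B)$, and $x(S)=\mu(g)$. Clearly $x\le g_1\le g$. If $B$ does not span $X$, then
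$$x(X)\le g_1(X)=r(X)+g_1(S)-\varphi_{g_1}(X)\le r(X).$$
Together with (6), this gives $x\in P(r)$.

Suppose now that $g\in P(r)$. Then $x=g_1=g$. Choose $L=O(\log n)$ with $n^22^{-L}\le\varepsilon$, and draw $\theta$ uniformly from $[0,2^{-L})$.

For each $t\in B$, lay out $g(t)$ and the flows on the edges entering $t$ as consecutive half-open intervals in $[0,1)$. Replace each of these numbers by $2^{-L}$ times the number of points of $\theta+2^{-L}\mathbf Z$ in its interval. Each number keeps its expectation and changes by at most $2^{-L}$. The numbers belonging to one $t$ still sum to at most $1$.

Let $h(t)$ be the rounded value of $g(t)$, and let $h(s)$ be the sum of the rounded flows leaving $s$. Then $h$ is $L$-dyadic, $\mathbf Eh=g$, and $\|h-g\|_1\le\varepsilon$.

On sets spanned by $B$, the argument for (6) gives $h(X)\le r(X)$. Every other set satisfies
$$h(X)\le g(X)+\varepsilon=r(X)+\mu(g)-\varphi_g(X)+\varepsilon\le r(X).$$
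So $h\in P(r)$. Generate $I$ for $h$ by Theorem 4.1. Since $\mu(h)=h(S)$, all the inequalities in (5) are equalities. Averaging over $h$ gives $\Pr[e\in I]=g(e)$. •

**Remarks.** If $g$ lies in the base polytope, then $I$ is a basis with probability one. The algorithm samples from a convex decomposition of $g$ but does not list one.

The minimum cut computation cannot be avoided. Take any bipartite network with infinite middle edges, and scale its finite capacities so that their sum is less than $1$. Represent its sink class $B$ by unit vectors, and the other nodes by the incidence vectors of their neighbourhoods. Choose $g$ so that the given network is the fundamental network. Every set not spanned by $B$ then has $\varphi_g(X)>d=\varphi_g(S)$. So $Z(g)$ defines a minimum cut.

## 6 Submodular flows

Let $b=\sum_i\alpha_i\rho_i$, where the $\alpha_i$ are non-negative integers and the $\rho_i$ are rank functions of labelled matrices on $S$, each with no more rows than columns. Let $P(b)$ be the polymatroid of $b$, and let $a:S\to\mathbf Z$.

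We write $\Omega$ for the set of all columns, $\Omega(v)$ for those labelled $v$, and $M_i$ for the column matroid of the $i$-th matrix. Let $N:=|S|+|\Omega|$, and let $U\ge2$ bound the $\alpha_i$ and $|a|$. In this section, $L=O(\log U)$.

### 6.1 Most violating set

**Theorem 6.1.** *The largest minimizer of $b-a$ can be found with $\tilde O(N^\omega)$ expected operations.*

**Proof.** An element with $a(v)<0$ lies in no minimizer, so assume $a\ge0$. Choose $L\ge1$ with $2^{L+1}>U$. Let $A_j$ be the direct sum of the matrices whose coefficient $\alpha_i$ has binary digit $1$ in the position of $2^{L-j}$. Let $c_j(v)$ be the digit of $a(v)$ in that position.

We modify these data to ensure (1). Suppose $a(v)>0$, its leading digit is in the position of $2^{L-\ell}$, and $k:=|\Omega(v)|$. Add to $A_\ell$, as a direct summand, an identity matrix of order $k$ whose columns are labelled $v$. Call these columns **spare**. Increase each of $c_{\ell+1}(v),\dots,c_L(v)$ by $k$, and then increase $c_L(v)$ by $k$ once more.

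This adds the same modular function to $b_L$ and to $w_L$, with value $k2^{L-\ell}$ at $v$. Hence
$$b_L-w_L=b-a,\qquad w_L(v)\le(1+|\Omega(v)|)\,a(v). \tag{7}$$
Also, $w_{j-1}(v)>0$ only for $j>\ell$, and then $\rho_j(v)\le k\le c_j(v)$. So (1) holds.

Both $R$ and $\sigma$ are $O(NL)$. The vectors $y^\kappa_{z,j}$ are obtained by matrix multiplication, and $b_L$ is evaluated by elimination. Now apply Lemma 2.3 and Theorem 3.4. •

### 6.2 Decomposing a vector

Call $y:\Omega\to\mathbf R_+$ **admissible** if, for every $i$, its restriction to the $i$-th matrix lies in $\alpha_i$ times the polytope of $M_i$. It is standard that $a\in P(b)$ if and only if some admissible $y$ has $y(\Omega(v))=a(v)$ for all $v$ (see [21]).

**Theorem 6.2.** *If the integer vector $a$ lies in $P(b)$, then an integer admissible $y$ with $y(\Omega(v))=a(v)$ for all $v$ can be found with $\tilde O(N^\omega)$ expected operations.*

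**Proof.** First suppose that every $v$ has exactly two columns, $v_1$ and $v_2$. Duplicate every column within its matrix. Let one duplicate keep its label, and label the other by the column itself. This defines a function $\hat b$ of the same form on $S\cup\Omega$.

We maintain non-negative integer vectors $u$ on $S$ and $y$ on $\Omega$ such that
$$u(v)+y(v_1)+y(v_2)=a(v)\ \text{ for all } v,\qquad (u,y)\in P(\hat b). \tag{8}$$
Initially $(u,y)=(a,0)$, and when $u=0$ we are done. It suffices to show how to halve $u$.

Run the forward pass for $\hat b$ and $(u,y)$ as in Theorem 6.1. Give type $\kappa$ to both duplicates of $v_\kappa$, and type $3$ to the spare columns. By (8), $\mu$ equals the number of copies, so every copy settles in the backward pass.

For $e\in S\cup\Omega$, let $\gamma(e,\kappa)$ count the copies owned by $e$ that receive type $\kappa$. By the independence in Lemma 3.5, $\gamma(e,3)$ is at most the amount added to $w_L(e)$ along with the spare columns. Consequently,
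$$\gamma(v,1)+\gamma(v,2)\ge u(v),\qquad\gamma(v_\kappa,\kappa)\ge y(v_\kappa).$$
The $i$-th matrix occurs at exactly $\alpha_i$ nodes of the tree. The same lemma therefore shows that
$$y^*(v_\kappa):=y(v_\kappa)+\gamma(v,\kappa)$$
is admissible.

It follows that we may move integer amounts $0\le\Delta_\kappa(v)\le\gamma(v,\kappa)$ from $u(v)$ to $y(v_\kappa)$, provided that $\Delta_1(v)+\Delta_2(v)\le u(v)$. Indeed, after the move $y\le y^*$, while $a(v)\le y^*(v_1)+y^*(v_2)$. So the value of $(u,y)$ on any set $X$ is at most the value of $y^*$ on the columns that $X$ represents. This is at most $\hat b(X)$, so (8) is preserved.

To estimate $\gamma(v,\kappa)$, choose a uniformly random path from the root to a leaf. Add up $2^{L-j}$ over all copies of $v$ that are created on this path and receive type $\kappa$, where $j$ is the level of the copy. The sum has expectation $\gamma(v,\kappa)$, and by (7) it lies in $[0,3u(v)]$.

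Average over $O(\log N)$ independent paths. By Hoeffding's inequality, with probability at least $1/2$ all the averages $\hat\gamma(v,\kappa)$ are within $u(v)/8$ of their expectations. In that case
$$\gamma(v,\kappa)-u(v)/4\ \le\ \max\{0,\lceil\hat\gamma(v,\kappa)-u(v)/8\rceil\}\ \le\ \gamma(v,\kappa).$$
Take the middle expression as $\Delta_\kappa(v)$ for $\kappa=1,2$. If the two values sum to more than $u(v)$, lower them until the sum is $u(v)$. The move then at least halves every $u(v)$.

We check the halving directly, check (8) by Theorem 6.1, and repeat the attempt if either check fails. After $O(\log U)$ successful rounds, $u=0$.

For the general case, delete the elements without columns, since they have $a(v)=0$. Take $\Omega$ as the new ground-set, with each column labelled by itself. For each $v$, add a matrix representing the matroid in which $\Omega(v)$ is a single circuit, with coefficient $a(v)$. Give each $e\in\Omega(v)$ the demand $a(v)$.

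Every element now has two columns. Suppose its demand is split as $y(e)$ on the old column and $a(v)-y(e)$ on the new one. The circuit constraint then says exactly that $y(\Omega(v))\ge a(v)$. So the new instance is feasible. Solve it by the first part, and lower $y$ until these inequalities become equalities. •

### 6.3 Feasible submodular flows

For $x:E\to\mathbf R$, let $\varrho_x(Z)$ and $\delta_x(Z)$ be the sums of $x$ over the edges entering and leaving $Z$, and put $\Psi_x:=\varrho_x-\delta_x$. A **feasible submodular flow** is a vector with $f\le x\le g$ and $\Psi_x\le b$. Frank [7] showed that one exists if and only if $\varrho_f-\delta_g\le b$. A **most violating set** is a maximizer of $\varrho_f-\delta_g-b$.

**Proof of Theorem 1.2.** Loops may be ignored. For each edge $e=uv$, let $\rho_e$ be the rank function of the matrix $(1\ \ 1)$ with labels $u$ and $v$. The edge leaves $Z$ exactly when $\rho_e(Z)-|Z\cap\{v\}|=1$, and otherwise this difference is $0$. Hence
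$$b-\varrho_f+\delta_g=b'-a,$$
where
$$b':=\sum_i\alpha_i\rho_i+\sum_{e\in E}(g(e)-f(e))\rho_e,\qquad a(v):=a_0(v)+\varrho_{g-f}(v)+\Psi_f(v).$$
Theorem 6.1 finds a most violating set. If the minimum of $b'-a$ is negative, there is no feasible flow.

Otherwise $a(X)\le b'(X)$ for all $X$, with equality for $X=V$. This gives $a(v)\ge b'(V)-b'(V-v)\ge0$, so $a\in P(b')$. Find $y$ by Theorem 6.2. Since $a(V)=b'(V)$, the restriction of $y$ to each matrix lies in the corresponding multiple of its base polytope.

For $e=uv$, let $y(e,u)$ and $y(e,v)$ be the values on the two columns of $e$. They sum to $g(e)-f(e)$. Put $x(e):=f(e)+y(e,u)$, so that $f\le x\le g$.

Let $m(v)$ be the sum of $y$ over the columns of the original matrices labelled $v$, minus $a_0(v)$. Then $m(X)\le b(X)$ for all $X$. The equation $y(\Omega(v))=a(v)$ reads
$$m(v)+\delta_{x-f}(v)+\varrho_{g-x}(v)=\varrho_{g-f}(v)+\Psi_f(v),$$
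that is, $m(v)=\Psi_x(v)$. Since $\Psi_x$ is modular, $x$ is an integer feasible submodular flow. •

**Remarks.** By matroid duality, the functions allowed in Theorem 1.2 are closed under passing from $b$ to $X\mapsto b(V-X)-b(V)$. The usual reduction to submodular flows therefore finds a common base of two polymatroids of the form $\sum_i\alpha_i\rho_i$, if one exists, within the same bound.

The size $N$ counts edges and columns as well as nodes. Theorem 1.2 is thus strongest when $N=O(|V|)$. In that case the cutting plane method of [16], with one elimination per greedy basis, gives $\tilde O(N^{\omega+1})$.

All our algorithms need the matrices. They give no new bound for matroids or submodular functions presented by an oracle.
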